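# Logarithmic Regret and the Price of a Change in Clustered Non-stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clustered non-stationary bandit, users switch at unknown times among $m$ unknown linear reward models in dimension $d$. The regret bound of Li, Wu and Wang for this problem grows as $d\sqrt T$ and requires detectable changes and separated models. We give a polynomial-time algorithm that requires only diverse i.i.d. arm sets. For almost every choice of the models, its regret is linear in the number of stationary periods, polylogarithmic in $T$, and independent of the separation. For every choice of the models and well-conditioned arms, it reduces the leading term by a factor $\sqrt d$ and makes the cost of a change linear, rather than quadratic, in the inverse separation. An exponential-time version saves another factor $\sqrt d$ per change and matches our lower bounds up to logarithms. Under the bipartite planted clique conjecture, no polynomial-time algorithm can save any power of $d$ per change in the polylogarithmic bound.

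## 1 Introduction

A linear contextual bandit usually has one reward model that never changes. A recommender system has many users, whose preferences both change and recur. Li, Wu and Wang (2021) modelled this by letting every user switch among shared parameters $\phi_1,\dots,\phi_m\in\mathbb R^d$. For their algorithm DyClu they state the regret bound

$$
\tilde O\Big(\sigma d\sqrt T\sum_{k=1}^m\sqrt{p_k}+\Gamma\Big(1+\frac{\sigma^2}{\gamma^2\lambda'^2}\Big)\Big).\tag{1}
$$

Here $p_k$ is the frequency of $\phi_k$, $\Gamma$ is the total number of stationary periods, and $\sigma$ is the noise level. The parameters are at least $\gamma$ apart, and $\lambda'$ is the least eigenvalue of the second moment of the arms.

Bound (1) leaves three questions open. Is growth as $\sqrt T$ necessary when the arms are diverse? What happens when changes are too small or too brief to detect? And how much must one change cost?

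We answer these questions with an algorithm called PoolGreedy. It does not know $m$, $\Gamma$ or $\gamma$, and it allows periods of any length. The table specializes our main result, Theorem 5, to arms uniform on the sphere, unit parameters and $\sigma=1$. Logarithmic factors are omitted.

| Guarantee | Regret | Running time |
|---|---|---|
| Bound (1) | $d\sqrt T\sum_k\sqrt{p_k}+d^2\Gamma/\gamma^2$ | polynomial |
| Theorem 5(a) | $\sqrt{dT}\sum_k\sqrt{p_k}+d(\Gamma+d)/\gamma$ | polynomial |
| Theorem 5(b) | $md^{3/2}+d(\Gamma+d)$ | polynomial |
| Theorem 5(b) | $md^{3/2}+\sqrt d\,\Gamma$ | exponential in $d$ |

The last two rows contain neither a power of $T$ nor the separation. On another arm distribution with the same rates, we show that the last row is minimax optimal (Theorem 6). We also show that the coefficient $d$ of $\Gamma$ in the third row has the best exponent possible in polynomial time, assuming the bipartite planted clique conjecture (Theorem 7). This barrier appears with just one user and two parameters.

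## 2 Related work

**Non-stationary bandits.** Restarting methods attain regret of order $\sqrt{\Gamma T}$ without knowing $\Gamma$ (Wei and Luo, 2021), but they discard old data. Recurrence has been studied for experts and adversarial bandits under the name long-term memory (Bousquet and Warmuth, 2002; Zheng et al., 2019).

The closest recent work is that of Gafni, Iyengar and Zeevi (2026). They track a directly observed scalar mean with recurring values, prove a lower bound of order $\sigma\sqrt{mT}+\sigma^2\Gamma/\gamma$ up to logarithms, and give a nearly optimal algorithm. They also point out that the analysis of DyClu does not account for wrongly stored observations. Theorem 5(a) has the same shape as their rate, but holds for vectors, many users and bandit feedback. Assos, Brahmbhatt and Hazan (2026) derive a computational barrier for tracking in online convex optimization from hypergraphic planted clique.

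**Online clustering of bandits.** Gentile, Li and Zappella (2014) introduced the stationary problem and the variance condition on contexts that DyClu inherits. Li, Liu, Dai and Lui (2025) questioned whether that condition can be met, and removed it by forced exploration. For $n$ uniformly arriving users, they obtain regret $\tilde O(d\sqrt{mT}+nd/(\gamma^2\lambda'))$ when $\gamma$ is known. Their second term becomes $nd/(\gamma^5\lambda'^2)$ when it is unknown.

**Greedy play.** For one stationary model, diverse contexts make exploration unnecessary (Kannan et al., 2018). Margin or density conditions then give polylogarithmic regret (Bastani et al., 2021; Kim and Oh, 2024). We extend this phenomenon to switching users. The individual tools we borrow are credited where they are used.

## 3 Methodology

We first state the model and its one assumption. We then construct a homogeneity test, build the algorithm around it, and bound the regret.

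### 3.1 Problem formulation

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $T\ge2$. In round $t\le T$ the learner sees a user $i_t$ and a tuple $\mathcal C_t$ of $K$ arms in $\mathbb B$. It plays $x_t\in\mathcal C_t$ and receives $y_t=x_t^\top\theta_t+\eta_t$, with independent noise $\eta_t\sim N(0,\sigma^2)$. The sequence $(i_t,\theta_t)$ is arbitrary but fixed in advance. The regret is

$$
R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal C_t}x^\top\theta_t-x_t^\top\theta_t\Big).
$$

The distinct values of $\theta_t$ are $\phi_1,\dots,\phi_m\in\mathbb B$. Their least distance is $\gamma$, with $\gamma=2$ if $m=1$. Put $\mathcal T_k=\{t:\theta_t=\phi_k\}$ and $T_k=|\mathcal T_k|=p_kT$. A *period* is a maximal run of one user's rounds with a constant parameter. There are $\Gamma$ periods in total, and $\Gamma^{(k)}$ of them have parameter $\phi_k$.

Let $x_{\mathcal C}(w)$ be the first arm of $\mathcal C$ that maximizes $w^\top x$.

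**Assumption 1 (Greedy diversity).** The arm sets are i.i.d. For every $w\in\mathbb R^d$, the matrix $\Sigma(w)=\mathbb E[x_{\mathcal C}(w)x_{\mathcal C}(w)^\top]$ satisfies $\lambda I\preceq\Sigma(w)\preceq\Lambda I$, where $\lambda>0$.

One may always take $\Lambda\le1$, and necessarily $\lambda\le1/d$. Write $\kappa=\Lambda/\lambda$. The learner knows $T$, $\sigma$ and $\lambda$, but not the arm distribution.

Put $\bar x(w)=\mathbb E\,x_{\mathcal C}(w)$. Playing greedily with $w$ when the parameter is $\theta$ has expected regret $\mathcal R(w,\theta)=\theta^\top(\bar x(\theta)-\bar x(w))$. Since $w^\top\bar x(w)\ge w^\top\bar x(\theta)$ and $\|\bar x(w)\|\le\sqrt\Lambda$,

$$
\mathcal R(w,\theta)\le(w-\theta)^\top(\bar x(w)-\bar x(\theta))\le2\sqrt\Lambda\,\|w-\theta\|.\tag{2}
$$

Define the *curvature*

$$
M(\theta)=\sup_{w\ne\theta}\frac{\mathcal R(w,\theta)}{\|w-\theta\|^2},\qquad M=\max_kM(\phi_k).
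$$

It is computed for each parameter separately, so it does not depend on the distances between parameters.

**Proposition 1.**

1. For every arm distribution, $M(\theta)<\infty$ for Lebesgue-almost every $\theta$.
2. Suppose the arms are independent copies of $X$, with $\mathbb EXX^\top\succeq\lambda'I$ and $\lambda'>0$. Then Assumption 1 holds with $\lambda=\lambda'^K$.
3. For such an $X$ and $d\ge2$, there are unit vectors $z,z'$ with $\operatorname{Var}((z^\top X)^2)\ge\lambda'^2/2$ and $\operatorname{Var}(z'^\top X)\ge\lambda'$.
4. There is an absolute constant $C$ with the following property. For independent uniform arms on the sphere and $d\ge C\ln(2K)$, one may take $\lambda=1/(2d)$ and $\Lambda=C\ln(2K)/d$. Moreover, $M(\theta)\le2\sqrt\Lambda/\|\theta\|$.

The proof is in Appendix B. Bound (1) assumes a variance of at most $\lambda'^2/(8\ln4K)$. By part 3, this is impossible for $d\ge2$, whether it refers to $z^\top X$ or, as in Gentile et al. (2014), to $(z^\top X)^2$.

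The purpose of that assumption is to make *every* selection rule have second moment $\Omega(\lambda')I$. Assumption 1 asks this only of greedy rules. We therefore compare with (1) by reading $\lambda$ for $\lambda'$.

### 3.2 Test statistic for homogeneity

Fix $\delta\in(0,1/2)$ and put

$$
L=\ln\frac{eTKd}{\lambda\delta},\qquad\bar\sigma^2=1+\sigma^2,\qquad v=\frac{C_0\bar\sigma^2L^4}{\lambda},\qquad V=vL.
$$

The constants $C_0$ and $C_1$ (used below) are absolute and sufficiently large. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides powers of $L$. We write $\mathbb E_t$ for expectation given rounds $1,\dots,t-1$. A quantity is *predictable* if those rounds determine it.

Our algorithm plays $x_t=x_{\mathcal C_t}(w_t)$ for a predictable $w_t$. Rewards collected under different $w_t$ have different designs. To make them comparable, we replay the current rule on past arm sets, following an idea of Liu, Wei and Zimmert (2023):

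$$
\hat\Sigma_t=\frac1{t-1}\sum_{s<t}x_{\mathcal C_s}(w_t)x_{\mathcal C_s}(w_t)^\top,\qquad Z_t=\hat\Sigma_t^{-1}x_ty_t.\tag{3}
$$

We set $Z_t=0$ instead if $t\le vd$, if $\hat\Sigma_t$ is singular, or if the vector in (3) has norm above $v$.

**Lemma 2.** Let $w_t$ be any function of $Z_1,\dots,Z_{t-1}$ and the user indices. With probability at least $1-\delta/4$, the interaction coincides with a modified one in which, almost surely, $\|Z_t\|\le v$ and $Z_t=\theta_t+b_t+\xi_t$. Here $b_t$ is predictable, and

$$
\|b_t\|^2\le\min\{1,vd/t\},\qquad\mathbb E_t\xi_t=0,\qquad\mathbb E_t\xi_t\xi_t^\top\preceq vI,\qquad\|\xi_t\|\le v.
$$

The proof is in Appendix C. All upper-bound arguments below concern the modified interaction. We write $\mu_t=\theta_t+b_t$.

**Blocks.** Let $\mathcal E=\{1,\frac12,\frac14,\dots\}\cap[1/T,1]$ be the set of *scales*. For $\epsilon\in\mathcal E$, put

$$
\ell=\ell_\epsilon=\lceil C_1\sqrt d\,V/\epsilon^2\rceil,\qquad t_\epsilon=d\ell_\epsilon.
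$$

At scale $\epsilon$, ignore the rounds $t\le t_\epsilon$ and cut each user's remaining rounds into consecutive *blocks* of $\ell$ rounds. A bar denotes an average over a block. For distinct blocks $I,J$ of the same scale, define

$$
s(I,J)=\|\bar Z_I-\bar Z_J\|^2-\frac1{\ell^2}\sum_{t\in I\cup J}\|Z_t\|^2.
$$

This is a variant of the high-dimensional two-sample statistics of Bai and Saranadasa (1996) and Chen and Qin (2010).

**Candidates.** Let $q=\lceil\sqrt d\rceil$. Suppose a block $I$ is complete, and so are $q-1$ other blocks $J$ with $s(I,J)\le\epsilon^2$. The first time this happens, average $Z_t$ over these $q$ blocks and project onto $\mathbb B$. The result is the *candidate* $c_I$.

A block is too short by a factor $\sqrt d$ to estimate its parameter, yet long enough to be compared with other blocks. Kong et al. (2020) and Marienwald et al. (2021) exploit this gap offline. The next lemma allows adaptively collected data and blocks that contain changes.

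**Lemma 3.** With probability at least $1-\delta/8$, the following hold at every scale.

1. If $\bar\theta_I=\bar\theta_J$, then $s(I,J)\le\epsilon^2$.
2. If $s(I,J)\le\epsilon^2$, then $\|\bar\theta_I-\bar\theta_J\|\le2\epsilon$.
3. Every candidate satisfies $\|c_I-\bar\theta_I\|\le3\epsilon$.

*Proof.* Fix $\epsilon,I,J$. Let $\varsigma_t$ equal $1$ on $I$, $-1$ on $J$, and $0$ elsewhere. Put

$$
\Delta=\bar\theta_I-\bar\theta_J,\qquad\beta=\bar b_I-\bar b_J,\qquad S_t=\sum_{s\le t}\varsigma_s\xi_s.
$$

The vector $\Delta$ is deterministic. Also $\|\beta\|\le2\sqrt{v/\ell}$, because blocks begin after round $d\ell$. Expanding the squares gives

$$
s(I,J)=\|\Delta+\beta\|^2+\frac2\ell\langle\Delta+\beta,S_T\rangle+\frac2{\ell^2}\sum_t\varsigma_t\langle S_{t-1},\xi_t\rangle-\frac1{\ell^2}\sum_{t\in I\cup J}\big(\|\mu_t\|^2+2\langle\mu_t,\xi_t\rangle\big).
$$

Apply the martingale bound of Lemma 10 with $x=CL$. Since $\ell\ge V$, it bounds the partial sums of $\sum_{t\in I\cup J}\langle u_t,\xi_t\rangle$ by $CU\sqrt{\ell V}$ whenever $u_t$ is predictable with $\|u_t\|\le U$. We use it $d+3$ times.

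- The coordinate directions give $\max_t\|S_t\|\le U_0:=C\sqrt{d\ell V}$.
- The choice $u_t=\varsigma_t\Delta$ gives $|\langle\Delta,S_T\rangle|\le C\|\Delta\|\sqrt{\ell V}$.
- The choice $u_t=\varsigma_tS_{t-1}\mathbf 1\{\|S_{t-1}\|\le U_0\}$ gives $|\sum_t\varsigma_t\langle S_{t-1},\xi_t\rangle|\le C\sqrt d\,\ell V$.
- The choice $u_t=\mu_t$ gives $|\sum_{t\in I\cup J}\langle\mu_t,\xi_t\rangle|\le C\ell$.

A union bound over at most $T^3$ triples $(\epsilon,I,J)$ leaves failure probability at most $\delta/16$. Cauchy–Schwarz gives $|\langle\beta,S_T\rangle|\le C\sqrt d\,V$. Hence

$$
\big|s(I,J)-\|\Delta\|^2\big|\le C\|\Delta\|\sqrt{V/\ell}+C\sqrt d\,V/\ell\le\tfrac12\|\Delta\|^2+\epsilon^2.
$$

This proves parts 1 and 2.

The blocks forming a candidate are chosen from the data, so for part 3 we control all unions of $q$ blocks. There are at most $T^q\le T^d$ per scale. Apply Lemma 10 with $x=CdL$ to each union and each point of a $\frac12$-net of the sphere, which has at most $5^d$ points. With failure probability at most $\delta/16$, the average of $\xi_t$ over every such union has norm at most

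$$
C\Big(\sqrt{\frac{dV}{q\ell}}+\frac{dV}{q\ell}\Big)\le\frac\epsilon2.
$$

The average of $b_t$ has norm at most $\sqrt{v/\ell}\le\epsilon/2$. By part 2, the average of $\theta_t$ is within $2\epsilon$ of $\bar\theta_I$. Projection onto $\mathbb B$ does not increase the error. ∎

### 3.3 Algorithm

PoolGreedy never declares a change point. It tracks a rough estimate of each user's parameter, pools rounds with similar rough estimates, and combines the results.

Tracking and combining both use the following *betting rule*, a form of defensive forecasting (Vovk et al., 2005). There are finitely many *claims* $j$, whose initial wealths $W_{j,0}=\pi_j$ sum to one. In round $t$, claim $j$ names a predictable penalty $F_{j,t}(o)=\psi(\|o-c\|)$ with centre $c\in\mathbb B$. Here $\psi(0)=0$, and $\psi'(r)$ is $0$, $(r-r_0)_+$ or $\min\{r,\zeta\}$, for some $r_0,\zeta>0$. The rule outputs $o_t\in\mathbb B$ such that the gradients $g_{j,t}=\nabla F_{j,t}(o_t)$ satisfy

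$$
\Big\|\sum_jW_{j,t-1}g_{j,t}\Big\|\le\frac1T\sum_jW_{j,t-1}.\tag{4}
$$

It then sets $W_{j,t}=W_{j,t-1}\big(1+\langle g_{j,t},o_t-Z_t\rangle/(16v)\big)$.

**Lemma 4.** With probability at least $1-\delta/8$, all claims satisfy

$$
\sum_t\Big(\langle g_{j,t},o_t-\mu_t\rangle-\tfrac14\|g_{j,t}\|^2\Big)\le Cv\big(L+\ln(1/\pi_j)\big).
$$

The proof is in Appendix C. The algorithm has four components.

**• Candidates.** The *efficient* version has $T$ slots per scale and fills them with the candidates $c_I$ as they appear. The *exhaustive* version fills its slots in advance with an $\epsilon$-net of $\mathbb B$, of size at most $(3/\epsilon)^d$. The two versions differ only here.

**• Tracking.** The rough estimate $a_t$ is the output of a betting rule. A claim consists of a scale $\epsilon$, a slot of that scale, and a pattern $\omega\in\{0,1\}^T$. If $\omega_t=1$ and the slot holds a candidate $c$, the claim's penalty is $\frac12(\|o-c\|-4\epsilon)_+^2$. Otherwise it is zero.

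Let $f(\omega)$ count the rounds $t$ in which $\omega_t$ differs from its value in the previous round of user $i_t$, taking $0$ as every user's initial value. The initial wealth is divided equally among scale–slot pairs. Within a pair, pattern $\omega$ receives the fraction $T^{-f(\omega)}(1-1/T)^{T-f(\omega)}$. In both versions,

$$
\ln(1/\pi_j)\le CL\,(d+f(\omega)).\tag{5}
$$

Such sleeping patterns come from Koolen et al. (2012), and their multi-user form from Herbster et al. (2020).

**• Pooling.** For $\rho\in\mathcal E$, let $\chi_\rho(a,a')=\min\{1,(2-\|a-a'\|/\rho)_+\}$. Define $u_t^\rho$ as the projection of

$$
\frac{\sum_{s<t}\chi_\rho(a_s,a_t)Z_s}{\sum_{s<t}\chi_\rho(a_s,a_t)}\tag{6}
$$

onto $\{u\in\mathbb B:\|u-a_t\|\le\rho/2\}$. If the denominator is zero, put $u_t^\rho=a_t$. Averaging outcomes over rounds with similar forecasts is the calibeating idea of Foster and Hart (2023).

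**• Combining.** The final estimate $w_t$ is the output of a second betting rule, with uniform initial wealth. It has one claim for each sequence $u\in\{a\}\cup\{u^\rho:\rho\in\mathcal E\}$ and each $\zeta\in\{2,\sqrt{v/T}\}$. That claim's penalty has centre $u_t$ and $\psi'(r)=\min\{r,\zeta\}$.

> **Algorithm 1: PoolGreedy.** In each round $t$:
> 1. Observe $i_t$. Compute $a_t$, then every $u_t^\rho$, then $w_t$.
> 2. Play $x_t=x_{\mathcal C_t}(w_t)$ and observe $y_t$.
> 3. Compute $Z_t$ from (3) and update both betting rules.
> 4. In the efficient version, test newly completed blocks and store any new candidates.

**Running time.** The efficient version takes $\operatorname{poly}(T,d,K)$ arithmetic operations. Two steps need justification.

First, the patterns need not be listed. Their prior is a product over users of two-state Markov chains. For a given slot, the wealth factor in round $t$ depends on $\omega$ only through $\omega_t$. Sums over patterns therefore factor over users, and the forward recursion maintains them with two numbers per slot and user. It needs no future user indices.

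Second, gradient descent with unit step finds a point satisfying (4). The wealth-weighted mean penalty is 1-smooth and takes values in $[0,2]$ on $\mathbb B$. Each step forms a convex combination of the current point and the centres, so it stays in $\mathbb B$. While (4) fails, each step lowers the objective by at least $1/(2T^2)$.

### 3.4 Regret analysis

The analysis counts, at every accuracy, the rounds in which the rough estimate misses that accuracy. Summing these counts gives the polylogarithmic bound. The same counts limit the damage from wrongly pooled rounds, which gives the additive bound. The full proof is in Appendix D.

**Theorem 5.** Suppose Assumption 1 holds. Let $G=\sqrt d\,(\Gamma+d)$ for the efficient version of PoolGreedy, and $G=\Gamma$ for the exhaustive version. With probability at least $1-\delta$, both of the following hold:

$$
\text{(a)}\quad R_T=\tilde O\Big(\bar\sigma\sqrt{\kappa dT}\sum_{k=1}^m\sqrt{p_k}+\min\Big\{\frac{\bar\sigma^2\sqrt\Lambda}{\lambda\gamma}\,G,\ \bar\sigma\sqrt{\kappa GT}\Big\}\Big),
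$$

$$
\text{(b)}\quad R_T=\tilde O\Big(1+\frac{\bar\sigma^2M}{\lambda}\,(md+G)\Big).
$$

By Proposition 1, $M$ is finite for almost every $(\phi_1,\dots,\phi_m)$. Thus (b) needs no separate margin assumption.

To compare (a) with (1), take $\sigma$ constant. In the efficient version, the coefficient of $\Gamma$ is $\sqrt{d\Lambda}/(\lambda\gamma)\le\lambda^{-3/2}\gamma^{-1}$, against $\lambda^{-2}\gamma^{-2}$. The leading term is smaller by a factor $\sqrt{d/\kappa}$. It is not an improvement when $\kappa>d$, and it does not vanish as $\sigma\to0$.

We next consider the three special cases discussed by Li, Wu and Wang.

**Case 1: one stationary user.** Part (a) has leading term $\sqrt{\kappa dT}$, and part (b) is polylogarithmic in $T$. This agrees with the known dependence of greedy play on $T$. We claim no better rate here.

**Case 2: $n$ stationary users.** On the sphere, the efficient version pays $\tilde O(d(n+d)/\gamma)$ for clustering, with unknown $\gamma$ and arbitrary arrivals. The bounds of Li et al. (2025) give $nd^2/\gamma^2$ with known $\gamma$ and $nd^3/\gamma^5$ otherwise. Part (b) removes both $\gamma$ and the $\sqrt T$ term. For other arm distributions, their $\lambda'$ can be much larger than our $\lambda$.

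**Case 3: one switching user.** Part (a) attains the smaller of an additive cost in $\Gamma$ and a cost growing as $\sqrt{\Gamma T}$. It does so without knowing which is smaller, and with no condition on the size or spacing of the changes.

## 4 Lower bounds

Both lower bounds use the *coordinate environment*. There is one user, $\sigma=1$, and $\mathcal C_t=(\mathbf e_{J_t},-\mathbf e_{J_t})$, where the $J_t$ are independent and uniform on $\{1,\dots,d\}$. Here $\lambda=\Lambda=1/d$.

Let $\mathcal Q=\{\pm d^{-1/2}\}^d$. If $\theta\in\mathcal Q$, each coordinate on which $w$ picks the wrong arm adds $2d^{-3/2}$ to $\mathcal R(w,\theta)$ and at least $1/d$ to $\|w-\theta\|^2$. Hence $M\le2/\sqrt d$, and Theorem 5(b) reads $\tilde O(\sqrt d\,(md+G))$.

**Theorem 6.** Let $d\ge2$, $2\le m\le\Gamma$ and $T\ge\Gamma d^2$. Consider coordinate environments with at most $m$ parameters and at most $\Gamma$ periods. For every learner:

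(a) If $\gamma\le1/4$ and $m\le2^{d/2}$, some instance with separation at least $\gamma$ has
$$
\mathbb ER_T\ge c\Big(\sqrt{mdT}+\min\big\{\sqrt d\,\Gamma/\gamma,\ \sqrt{\Gamma T}\big\}\Big).
$$

(b) Some instance with parameters in $\mathcal Q$ has $\mathbb ER_T\ge c\sqrt d\,(md+\Gamma)$.

Since $\sum_k\sqrt{p_k}\le\sqrt m$, the exhaustive version with $\delta=1/T$ matches both bounds up to logarithms.

The computational bound uses the following conjecture.

**Bipartite planted clique conjecture** (Brennan and Bresler, 2020, Conjecture 2.3). Let $N$ and $d$ be polynomially related, with $r=o(\sqrt N)$ and $k=o(\sqrt d)$. Consider an $N\times d$ matrix of independent fair bits, and the same matrix with a uniformly random $r\times k$ submatrix set to ones. No randomized polynomial-time test distinguishes these two distributions with vanishing error.

**Theorem 7.** Assume this conjecture, and fix $\varepsilon\in(0,1)$ and $A\ge1$. No learner running in time $\operatorname{poly}(d,T)$ guarantees

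$$
\mathbb ER_T\le A\,(d^A+d^{1-\varepsilon}\Gamma)\ln^AT
$$

in all coordinate environments with at most two parameters, both in $\mathcal Q$.

The efficient version has regret $\tilde O(d^2+d\Gamma)$ on this class. Its cost per change therefore has the optimal exponent, even against algorithms allowed any polynomial start-up cost. Both theorems are proved in Appendix E.

## 5 Conclusion

With diverse i.i.d. arms and almost every choice of parameters, clustered non-stationary bandits admit regret that is linear in the number of periods and polylogarithmic in the horizon. On the well-conditioned instances of Section 4, a change costs about $\sqrt d$ without computational limits. It costs about $d$ in polynomial time, where the lower bound is conditional.

Three questions remain open. Theorem 7 concerns the polylogarithmic bound, so the extra $\sqrt d$ per change may be avoidable in Theorem 5(a). The efficient version has a start-up term $d^{3/2}$ in $G$, which comes from estimating the design. Finally, our lower bounds have $\kappa=1$ and do not determine the best dependence on conditioning.

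## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $Z_t=\mu_t+\xi_t$ | vector observation (3), with conditional mean $\mu_t=\theta_t+b_t$ |
| $v$, $V=vL$ | noise scales, both $\tilde O(\bar\sigma^2/\lambda)$ |
| $\ell_\epsilon$, $t_\epsilon$, $q$ | block length, starting time, blocks per candidate |
| $a_t$, $u_t^\rho$, $w_t$ | rough, pooled and final estimates |
| $e_t$ | the rough error $\lVert a_t-\theta_t\rVert$ |
| $H$ | $\sum_k\sqrt{VdT_k}$ |

## Appendix B. Proof of Proposition 1

**Part 1.** The function $\Psi(w)=\mathbb E\max_{x\in\mathcal C}w^\top x$ is convex and 1-Lipschitz, and $\bar x(w)$ is a subgradient at $w$. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, §6.4). Fix such a point $\theta$ and put

$$
D(w)=\Psi(w)-\Psi(\theta)-\bar x(\theta)^\top(w-\theta)\ge0.
$$

There is a finite $B$ with $D(w)\le B\|w-\theta\|^2$ for all $w$. This follows from the expansion near $\theta$ and from the Lipschitz bound elsewhere. Now $\bar x(w)-\bar x(\theta)$ is a subgradient of $D$ at $w$. By (2),

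$$
\mathcal R(w,\theta)\le D(2w-\theta)-D(w)\le4B\|w-\theta\|^2.
$$

**Part 2.** For a unit vector $z$, Jensen's inequality gives

$$
z^\top\Sigma(w)z\ge\mathbb E\min_{x\in\mathcal C}(z^\top x)^2=\int_0^1\mathbb P\big((z^\top X)^2>u\big)^K\,du\ge\lambda'^K.
$$

**Part 3.** Any unit $z'$ orthogonal to $\mathbb EX$ has the required variance. For $z$, put $S=\mathbb EXX^\top$ and $Y=S^{-1/2}X$. The average of $\mathbb E(u^\top Y)^4$ over unit vectors $u$ is

$$
\frac{3\,\mathbb E\|Y\|^4}{d(d+2)}\ge\frac{3d}{d+2}\ge\frac32.
$$

Since $\mathbb E(u^\top Y)^2=1$, some $u$ has $\operatorname{Var}((u^\top Y)^2)\ge1/2$. Take $z=S^{-1/2}u/\|S^{-1/2}u\|$ and use $\|S^{-1/2}u\|^2\le1/\lambda'$.

**Part 4.** Let $w\ne0$. By symmetry, $\Sigma(w)$ has eigenvalue $s=\mathbb E(\max_jU_j)^2$ along $w$, and eigenvalue $(1-s)/(d-1)$ on its orthogonal complement. Here the $U_j$ are the first coordinates of the arms. Their sub-Gaussian tails give $s\le C'\ln(2K)/d$ for an absolute $C'$, so $s\le1/2$ if $C\ge2C'$.

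Let $F$ be the distribution function of $U_1$. By symmetry,

$$
s=\mathbb E\Big[U_1^2\cdot\tfrac K2\big(F(|U_1|)^{K-1}+(1-F(|U_1|))^{K-1}\big)\Big].
$$

Both factors are nondecreasing in $|U_1|$, and the second has mean one. Chebyshev's association inequality gives $s\ge\mathbb EU_1^2=1/d$. This proves the eigenvalue bounds.

Finally, $\bar x(w)=\nu w/\|w\|$ for a constant $\nu\in[0,\sqrt\Lambda]$. Therefore

$$
\mathcal R(w,\theta)=\frac{\nu\|\theta\|}2\Big\|\frac w{\|w\|}-\frac\theta{\|\theta\|}\Big\|^2\le\frac{2\nu}{\|\theta\|}\|w-\theta\|^2.
$$

For $w=0$ we have $\Sigma(0)=I/d$ and $\mathcal R(0,\theta)=\nu\|\theta\|$, so the same bounds hold. ∎

## Appendix C. Proofs of Lemmas 2 and 4

### C.1 Proof of Lemma 2

We use two standard facts.

- Suppose a class of sets has $p$ real parameters, and membership is a Boolean formula in $s$ polynomial inequalities of bounded degree. Then its VC dimension is $O(p\ln(2s))$ (Goldberg and Jerrum, 1995).
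- Consider a class of VC dimension $D\ge1$, and the empirical law $\hat P$ of $N$ independent samples from $P$. With probability at least $1-\delta'$, every set $E$ in the class satisfies
$$
|\hat P(E)-P(E)|\le\sqrt{\alpha P(E)}+\alpha,\tag{7}
$$
where $\alpha=C(D\ln(2N+1)+\ln(1/\delta'))/N$ (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma).

Apply them to the sets

$$
\{\mathcal C:(z^\top x_{\mathcal C}(w))(z'^\top x_{\mathcal C}(w))>u\},\qquad w,z,z'\in\mathbb R^d,\quad u\in\mathbb R.
$$

This class has VC dimension $O(d\ln(2K))$. With probability at least $1-\delta/8$, inequality (7) holds for the samples $\mathcal C_1,\dots,\mathcal C_{t-1}$ at every $t\in(vd,T]$, with $\alpha=CdL^2/t$. For $C_0$ large, $\alpha\le\lambda/16$.

Modify the interaction in two ways. Clip each $\eta_t$ to $[-2\sigma\sqrt L,2\sigma\sqrt L]$, which keeps its mean zero. Also, if $t>vd$ and (7) fails at time $t$, put $Z_t=\theta_t$; this is a predictable event. The probability that either change has any effect is at most $\delta/8+2Te^{-2L}\le\delta/4$.

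The conclusions are immediate when $t\le vd$, where $b_t=-\theta_t$ and $\xi_t=0$. They are also immediate when (7) fails. In the remaining case, write $x=x_{\mathcal C}(w_t)$, $\Sigma=\Sigma(w_t)$ and $\hat\Sigma=\hat\Sigma_t$.

For a unit $z$ and $f=(z^\top x)^2$, integrate (7) over the levels $u\in[0,1]$. Since $Pf\ge\lambda$,

$$
|\hat Pf-Pf|\le\sqrt{\alpha Pf}+\alpha\le Pf/2.
$$

Thus $\hat\Sigma\succeq\Sigma/2$. The vector in (3) then has norm at most $2(1+2\sigma\sqrt L)/\lambda\le v/2$, so it is never replaced by zero. It follows that $\xi_t=Z_t-\mathbb E_tZ_t$ has norm at most $v$, and that $b_t=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\theta_t$.

Take a unit vector $a$ and put $z=\hat\Sigma^{-1}a$. Then $\|z\|\le2/\lambda$ and $z^\top\Sigma z\le2a^\top\hat\Sigma^{-1}a\le4/\lambda$. Consequently $\mathbb E_t(a^\top Z_t)^2\le4\bar\sigma^2/\lambda\le v$, which proves the covariance bound.

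For the bias, $a^\top b_t=Pf-\hat Pf$ with $f=(z^\top x)(\theta_t^\top x)$. We have $|f|\le2/\lambda$ and $Pf^2\le4/\lambda$. Integrate (7) over the level sets of $f$ and $-f$, and apply Chebyshev's inequality:

$$
|a^\top b_t|\le2\int_0^{2/\lambda}\Big(\sqrt\alpha\,\min\Big\{1,\frac2{u\sqrt\lambda}\Big\}+\alpha\Big)du\le4L\sqrt{\frac\alpha\lambda}+\frac{4\alpha}\lambda\le5L\sqrt{\frac\alpha\lambda}.
$$

Hence $\|b_t\|^2\le CdL^4/(\lambda t)\le vd/t<1$. ∎

### C.2 Proof of Lemma 4

Write $g=g_{j,t}$ and $X=\langle g,o_t-Z_t\rangle/(16v)$. Since $\|g\|\le2$ and $\|o_t-Z_t\|\le2v$, we have $|X|\le1/4$. All wealths are therefore positive. By (4), total wealth grows by a factor of at most $1+1/T$ per round, so $W_{j,T}\le e$.

Since $\|o_t-\mu_t\|\le3$ and $v\ge9$, we have $\mathbb E_tX^2\le2v\|g\|^2/(16v)^2$. The inequality $(1+X)^{-1}\le1-X+2X^2$ then gives

$$
\mathbb E_t(1+X)^{-1}\le\exp\Big(-\frac{A_{j,t}}{16v}\Big),\qquad A_{j,t}:=\langle g,o_t-\mu_t\rangle-\tfrac14\|g\|^2.
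$$

Each $A_{j,t}$ is predictable. Thus

$$
\sum_j\frac{\pi_j^2}{W_{j,t}}\exp\Big(\frac1{16v}\sum_{s\le t}A_{j,s}\Big)
$$

is a nonnegative supermartingale starting at one. With probability at least $1-\delta/8$, it is at most $8/\delta$ at time $T$. On that event, every $j$ satisfies

$$
\sum_tA_{j,t}\le16v\big(2\ln(1/\pi_j)+1+\ln(8/\delta)\big).\qquad∎
$$

## Appendix D. Proof of Theorem 5

The proof has three parts. Lemma 8 bounds the errors of $a_t$, and Lemma 9 bounds those of one pooled sequence. The last part transfers both bounds to $w_t$. We work on the events of Lemma 3 and of Lemma 4 for both betting rules.

**Lemma 8.** For every $\epsilon>0$,

$$
N(\epsilon):=|\{t:e_t>\epsilon\}|\le C\sum_k\min\Big\{T_k,\frac{Vd}{\epsilon^2}\Big\}+\frac{CVG}{\epsilon^2}.
$$

Consequently, for every $r>0$,

$$
\sum_te_t^2\le CLV(md+G),\qquad\sum_te_t\le C\big(H+\sqrt{VGT}\big),\qquad\sum_te_t\mathbf 1\{e_t>r\}\le C\Big(H+\frac{VG}r\Big).\tag{8}
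$$

**Lemma 9.** Outside a further event of probability $\delta/8$, some $\rho\in\mathcal E$ satisfies

$$
\sum_t\|u_t^\rho-\theta_t\|\le CL\,(H+VG/\gamma).
$$

### D.1 Proof of Lemma 8

Fix $\epsilon\in\mathcal E$ and $k$. We first treat the efficient version.

*Rounds before $\phi_k$ has a candidate.* Call a block *pure* if it is contained in $\mathcal T_k$. Let $\tau$ be the completion time of the $q$-th pure block, or $T$ if there are fewer than $q$.

The rounds of one period that lie in $(t_\epsilon,\tau]$ are consecutive rounds of one user. All but at most $2\ell$ of them lie in blocks contained in that run. If the period has parameter $\phi_k$, these blocks are pure and complete by time $\tau$. There are at most $q$ such blocks in total. Therefore

$$
|\mathcal T_k\cap(t_\epsilon,\tau]|\le(q+2\Gamma^{(k)})\ell\le CV(d+\sqrt d\,\Gamma^{(k)})/\epsilon^2.\tag{9}
$$

*Later rounds.* Suppose $\tau<T$. By Lemma 3, the pure blocks pass the test against one another. So, by the end of round $\tau$, some slot holds a candidate $c$ with $\|c-\phi_k\|\le3\epsilon$.

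Consider the claim with this slot and with $\omega$ the indicator of $\mathcal T_k\cap(\tau,T]$. It has $f(\omega)\le2\Gamma^{(k)}$. Its gradient $g_t$ is zero when $\omega_t=0$.

When $\omega_t=1$, we have $\|b_t\|\le\epsilon$, so $\mu_t$ lies in the ball of radius $4\epsilon$ around $c$. Let $\Pi$ be the projection onto that ball. Then $g_t=a_t-\Pi a_t$, and

$$
\langle g_t,a_t-\mu_t\rangle=\|g_t\|^2+\langle a_t-\Pi a_t,\Pi a_t-\mu_t\rangle\ge\|g_t\|^2.
$$

Lemma 4 and (5) give $\sum_t\|g_t\|^2\le CV(d+\Gamma^{(k)})$. If $\omega_t=1$ and $e_t>8\epsilon$, then $\|a_t-c\|>5\epsilon$ and hence $\|g_t\|>\epsilon$. There are at most $CV(d+\Gamma^{(k)})/\epsilon^2$ such rounds.

*Summing over $k$.* Add this count to (9), and note that the total for one $k$ is also at most $T_k$. The rounds $t\le t_\epsilon$ are counted once and number at most $CVd^{3/2}/\epsilon^2$. This proves the asserted bound for $N(8\epsilon)$.

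For the exhaustive version, take $\tau=\lfloor vd/\epsilon^2\rfloor$. A suitable candidate exists from the start, and $\|b_t\|\le\epsilon$ for $t>\tau$. The argument for later rounds applies unchanged. The earlier rounds number at most $\min\{T,vd/\epsilon^2\}\le\sum_k\min\{T_k,Vd/\epsilon^2\}$.

*All accuracies.* If $16/T\le\epsilon<2$, choose $\epsilon'\in\mathcal E$ with $8\epsilon'\le\epsilon<16\epsilon'$ and use $N(\epsilon)\le N(8\epsilon')$. For smaller $\epsilon$, the bound follows from $N(\epsilon)\le T$. For $\epsilon\ge2$, we have $N(\epsilon)=0$.

To obtain (8), use

$$
\sum_te_t^2=\int_0^22\epsilon N(\epsilon)\,d\epsilon,\qquad\sum_te_t\mathbf 1\{e_t>r\}=rN(r)+\int_r^\infty N(\epsilon)\,d\epsilon.
$$

The first bound follows by splitting the first integral at $1/T$. The other two follow from the second identity, with $r=0$ and $r>0$ respectively. For these we use $N\le T$ and the relations $\int_0^\infty\min\{A,B/\epsilon^2\}\,d\epsilon=2\sqrt{AB}$ and $r\min\{A,B/r^2\}\le\sqrt{AB}$. ∎

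### D.2 Proof of Lemma 9

If $\gamma<12/T$, the trivial bound $2T$ suffices. Otherwise choose $\rho\in\mathcal E$ with $\gamma/12<\rho\le\gamma/6$. Put $n_t(a)=\sum_{s<t}\chi_\rho(a_s,a)$.

*Noise.* With probability at least $1-\delta/8$, for all $t$ and all $a\in\mathbb B$,

$$
\Big\|\sum_{s<t}\chi_\rho(a_s,a)\xi_s\Big\|\le C\big(\sqrt{Vd\,n_t(a)}+Vd\big).\tag{10}
$$

Indeed, for fixed $a$ and unit $z$, the vectors $\chi_\rho(a_s,a)z$ are predictable, and their squared norms sum to at most $n_t(a)$. Apply Lemma 10 with $x=CdL$. Take a union bound over a $T^{-2}$-net for $a$ and a $\frac12$-net for $z$. Moving $a$ by $T^{-2}$ changes each weight by at most $1/T$. It therefore changes the sum by at most $v$ and $n_t(a)$ by at most one, which proves (10).

*Bad rounds.* Call round $t$ *good* if $e_t\le\rho/2$, and *bad* otherwise. Let $E$ be the sum of $e_t$ over bad rounds. By (8), $E\le C(H+VG/\gamma)$. In a bad round, $\|u_t^\rho-\theta_t\|\le e_t+\rho/2\le2e_t$. These rounds contribute at most $2E$.

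*Wrongly pooled rounds.* Define

$$
P_k=\{s:\|a_s-\phi_k\|<\gamma/2,\ \theta_s\ne\phi_k\},\qquad X_k=\sum_{s\in P_k}\|\theta_s-\phi_k\|.
$$

The sets $P_k$ are disjoint. Every $s\in P_k$ has $e_s>\gamma/2$, so it is bad and satisfies $\|\theta_s-\phi_k\|\le2e_s$. Thus $\sum_kX_k\le2E$.

*Good rounds.* Let $t\in\mathcal T_k$ be good, and suppose $j$ good rounds of $\mathcal T_k$ precede it. The set onto which (6) is projected contains $\phi_k$ and has diameter at most one. So the error of $u_t^\rho$ is at most one, and at most the error of (6).

Suppose $j\ge1$, and write $n=n_t(a_t)$. Each of the $j$ earlier rounds has $\|a_s-a_t\|\le\rho$ and hence weight one, so $n\ge j$. The error of (6) has three parts.

- The noise contributes at most $C(\sqrt{Vd/n}+Vd/n)$, by (10).
- The biases contribute at most $(\sum_s\|b_s\|^2/n)^{1/2}\le\sqrt{Vd/n}$, by Cauchy–Schwarz.
- Other parameters contribute at most $X_k/n$, because every round of positive weight has $\|a_s-\phi_k\|<5\rho/2<\gamma/2$.

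For $j\le Vd$ we use the bound one instead. In either case,

$$
\|u_t^\rho-\theta_t\|\le C\sqrt{Vd/j}+X_k/j.
$$

Sum over $1\le j\le T_k$ and over $k$, and add at most $m\le H$ for the rounds with $j=0$. The good rounds contribute at most $CH+2LE$. ∎

### D.3 Completing the proof

Fix a claim $(u,\zeta)$ of the second betting rule. Put $D_t=\|w_t-u_t\|$ and $f_t=\|u_t-\mu_t\|$. The gradient $g_t$ points along $w_t-u_t$ and has norm $\min\{D_t,\zeta\}$. Hence $\langle g_t,w_t-\mu_t\rangle\ge\|g_t\|(D_t-f_t)$. Lemma 4 gives

$$
\tfrac34\sum_t\|g_t\|D_t\le\sum_t\|g_t\|f_t+CV.\tag{11}
$$

First take $\zeta=2$ and $u=a$. Then $\|g_t\|=D_t$, and (11) yields $\sum_tD_t^2\le C\sum_tf_t^2+CV$. We have $f_t\le e_t+\|b_t\|$ and $\sum_t\|b_t\|^2\le Vd$. By (8),

$$
\sum_t\|w_t-\theta_t\|^2\le CLV(md+G).\tag{12}
$$

Next take $\zeta=\sqrt{v/T}$. Since $\|g_t\|\le\zeta$ and $\|g_t\|D_t\ge\zeta D_t-\zeta^2$, inequality (11) yields

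$$
\sum_tD_t\le\tfrac43\sum_tf_t+CL\sqrt{vT}.
$$

Also $\sum_t\|b_t\|\le2\sqrt{vdT}\le2H$. Apply this once with $u=a$, using (8), and once with the sequence of Lemma 9. The result is

$$
\sum_t\|w_t-\theta_t\|\le CL\big(H+\min\{VG/\gamma,\sqrt{VGT}\}\big).\tag{13}
$$

The regret $r_t$ of round $t$ lies in $[0,2]$, and $\mathbb E_tr_t=\mathcal R(w_t,\theta_t)$. By convexity, $\mathbb E_te^{r_t/2}\le e^{\mathbb E_tr_t}$. Markov's inequality then gives, with probability at least $1-\delta/8$,

$$
R_T\le2\sum_t\mathcal R(w_t,\theta_t)+2\ln(8/\delta).
$$

Part (a) follows from (2) and (13). Part (b) follows from (12) and the definition of $M$. The failure probabilities, including that of Lemma 2, total at most $\delta/4+5\delta/8<\delta$. ∎

## Appendix E. Proofs of the lower bounds

In the coordinate environment, we may generate rewards by drawing $\tilde y_t\sim N((\theta_t)_{J_t},1)$ and returning $\pm\tilde y_t$ according to the sign of the chosen arm. The information available to the learner thus does not depend on its actions.

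### E.1 Proof of Theorem 6

We draw instances using independent fair signs. Condition on the coordinates $J_1,\dots,J_T$. Suppose $(\theta_t)_{J_t}=\pm\mu$, where the sign has affected at most $\mu^{-2}$ earlier rewards, each with law $N(\pm\mu,1)$. Even given all other signs, the learner errs with probability at least $\mathbb P(N(0,1)>1)>0.15$. Its expected regret in that round is therefore at least $0.3\mu$.

**Cost of changes.** Split time into $\Gamma$ intervals of length at least $\lfloor T/\Gamma\rfloor$. Give each interval the parameter $\pm\mu(1,\dots,1)$ with an independent sign, where $\sqrt{\Gamma/T}\le\mu\le d^{-1/2}$. The first $\lfloor\mu^{-2}\rfloor$ rounds of the intervals contribute at least $0.15\,\Gamma/\mu$ in total.

For (a), take $\mu=\max\{\gamma/\sqrt d,\sqrt{\Gamma/T}\}$, which gives separation at least $2\gamma$. For (b), take $\mu=d^{-1/2}$. These choices give the second term of each bound.

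**Cost of parameters.** Split time into $m$ intervals of length at least $S=\lfloor T/m\rfloor\ge d^2$.

For (a), put $\mu=\frac12\sqrt{d/S}$. In each interval, let the first $\lfloor d/2\rfloor$ coordinates be independent values $\pm\mu$. In the remaining coordinates, assign to the intervals distinct points of a $\gamma$-separated subset of the ball of radius $1/2$. A volume argument supplies at least $2^{d/2}$ such points. All resulting parameters lie in $\mathbb B$.

Consider one of the first $S$ rounds of an interval. Its coordinate is among the first $\lfloor d/2\rfloor$ with probability at least $1/3$. The expected number of earlier visits to that coordinate within the interval is at most $S/d=\mu^{-2}/4$. By Markov's inequality, there are at most $\mu^{-2}$ such visits with probability at least $3/4$. The expected regret is thus at least $cmS\mu\ge c\sqrt{mdT}$.

For (b), draw each interval's parameter uniformly from $\mathcal Q$. The same argument, with $\mu=d^{-1/2}$ and the first $\lfloor d^2/4\rfloor$ rounds of each interval, gives $cmd^{3/2}$.

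In each part, the larger of the two bounds is at least half their sum. Some fixed instance has expected regret at least the average over the random instance. ∎

### E.2 Proof of Theorem 7

Suppose such a learner exists. For large $d$, put

$$
k=\lceil d^{(1-\varepsilon)/2}\rceil,\qquad r=\lceil d^A\rceil,\qquad N=r^3,\qquad n_0=\lfloor d/\ln^2d\rfloor,\qquad\mu=d^{-1/2}.
$$

These values satisfy the conditions of the conjecture. We construct a test for the $N\times d$ input matrix.

**From bits to rewards.** This step is a rejection kernel in the style of Ma and Wu (2015) and Brennan et al. (2018). Let $P=N(\mu,1)^{\otimes n_0}$ and $Q=N(-\mu,1)^{\otimes n_0}$. Under $P$, the variable $\ln(dP/dQ)$ is Gaussian with mean $2n_0/d$ and variance $4n_0/d$. Hence $P(dP/dQ>3/2)\le e^{-c\ln^2d}$.

Let $P'$ be $P$ conditioned on $dP/dQ\le3/2$. For large $d$, its density $\varphi=dP'/dQ$ is at most two. Independently replace each matrix entry by a list of $n_0$ numbers. Use the law $P'$ for a one and the law $2Q-P'$ for a zero. Both can be sampled by rejection from $Q$, accepting with probability $\varphi/2$ or $1-\varphi/2$ respectively. Each attempt succeeds with probability $1/2$, so $d$ attempts per entry suffice with probability $1-o(1)$.

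A fair bit becomes a list with law exactly $Q$. A planted entry becomes a list with law $P'$. Replacing all planted lists by lists with law $P$ changes the joint law by at most $rk\,e^{-c\ln^2d}=o(1)$ in total variation.

**The simulated bandit.** Process the rows in order, giving each row $\lfloor dn_0/2\rfloor$ rounds. The horizon is polynomial in $d$. In each round, draw $J_t$ uniformly and take $\tilde y_t$ to be the next unused number in the list for the current row and column $J_t$. By Chernoff and union bounds, with probability $1-o(1)$ every list is used between $n_0/4$ and $n_0$ times. If a list runs out or sampling fails, answer arbitrarily.

Up to $o(1)$ in total variation, the learner faces the following instance.

- With no planted submatrix, the parameter is always $\phi_1=-\mu(1,\dots,1)$.
- With a planted submatrix, condition on its position. The parameter is $\phi_2$ during planted rows and $\phi_1$ otherwise. Here $\phi_2$ equals $+\mu$ on planted columns and $-\mu$ elsewhere.

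In both cases the parameters lie in $\mathcal Q$ and $\Gamma\le2r+1$.

**The test.** Each wrong action costs $2/\sqrt d$. In either instance, the assumed guarantee bounds the expected number of wrong actions by

$$
O\big(rd^{3/2-\varepsilon}\ln^Ad\big)=o(rkn_0),
$$

since $rkn_0$ has order $rd^{3/2-\varepsilon/2}/\ln^2d$. By Markov's inequality, the learner makes fewer than $rkn_0/8$ wrong actions with probability $1-o(1)$.

In the first instance, the arm $+\mathbf e_{J_t}$ is never optimal. In the second, it is optimal in at least $rkn_0/4$ rounds with probability $1-o(1)$. Declare the matrix planted if the learner plays this arm at least $rkn_0/8$ times. This test runs in polynomial time and has vanishing error, contradicting the conjecture. ∎

## Appendix F. Technical lemma

The following is a standard form of Freedman's inequality. We include its short proof.

**Lemma 10.** Let $\xi_t$ be as in Lemma 2, and let $u_t$ be predictable with $\|u_t\|\le1$. Put $Q_t=\sum_{s\le t}\|u_s\|^2$. For $x\ge1$, with probability at least $1-2Te^{-x}$, every $t\le T$ satisfies

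$$
\Big|\sum_{s\le t}\langle u_s,\xi_s\rangle\Big|\le3\sqrt{vxQ_t}+2vx.
$$

*Proof.* Let $0<\beta\le1/v$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes

$$
\exp\Big(\pm\beta\sum_{s\le t}\langle u_s,\xi_s\rangle-\beta^2vQ_t\Big)
$$

are supermartingales. Apply the maximal inequality for nonnegative supermartingales to each $\beta\in\{2^{-j}/v:0\le j<T\}$. With the stated probability, the absolute sum is at most $\beta vQ_t+x/\beta$ for all these $\beta$ and all $t$.

If $Q_t\le vx$, take $\beta=1/v$. Otherwise $\beta_*=\sqrt{x/(vQ_t)}$ lies in $[1/(v\sqrt T),1/v]$, and we take a grid value in $[\beta_*/2,\beta_*]$. ∎
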